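# Weighted target set selection with relaxed thresholds: A sharp guarantee on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted target set selection (WTSS) problem has a tight and compact formulation on trees, but it is very hard to approximate on arbitrary graphs. We ask what the tree formulation still guarantees there if thresholds may be lowered. The answer depends on the *slack* $k_i$ of a node, its degree minus its threshold. On every simple undirected graph, we find in polynomial time a set that activates all nodes when each slack is doubled, and whose weight is at most twice the LP bound of the tree formulation for the original thresholds. With stronger inequalities, slack $\max\{2k_i-1,0\}$ suffices for a weight of at most twice the original optimum. This is sharp: for every fixed $k\ge2$, relaxing a uniform slack $k$ to $2k-2$ permits no constant ratio unless P = NP. In particular, vertex deletion to degeneracy $k\geq 1$ has a bicriteria $(2,\,2-1/k)$-approximation, improving the known $(4,4)$. We obtain a similar dichotomy for proportional thresholds. We also show that the dicycle inequalities, which extend the tree formulation to arbitrary graphs, do not change its LP bound.

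**KEYWORDS**

bicriteria approximation, degeneracy, influence maximization, integer programming, social networks

## 1 | INTRODUCTION

An instance of the WTSS problem is an undirected graph $G=(V,E)$ in which node $i$ has a weight $b_i\ge0$ and an integer threshold $1\le g_i\le\deg(i)$. A selected set of nodes starts out active, and any other node $i$ joins them once $g_i$ of its neighbors are active. The selected set is a *target set* if every node eventually becomes active. We seek a target set of minimum weight. Chen [9] showed that, even with unit weights, the problem cannot be approximated within $2^{\log^{1-\epsilon}|V|}$ unless NP has quasi-polynomial algorithms.

Raghavan and Zhang [20] gave a compact formulation whose linear programming (LP) relaxation is exact on trees. They extended it to arbitrary graphs by adding dicycle inequalities, and the resulting branch-and-cut method performs well on real networks [19]. However, the LP bound can be zero on a graph as simple as a triangle. This raises a question. *If the tree formulation reports a small bound on a graph with cycles, is there a cheap target set for somewhat lower thresholds, and how much lower must they be?* Since thresholds are estimated in practice, it is natural to seek a guarantee of this kind.

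The right measure turns out to be the *slack* $k_i=\deg(i)-g_i$, the number of inactive neighbors that node $i$ tolerates. For any vector $\ell$ of nonnegative integers, consider the process in which node $i$ becomes active once at most $\ell_i$ of its edges lead to inactive nodes. We call its target sets *$\ell$-target sets*, and write $\mathrm{OPT}(\ell)$ for their minimum weight. An algorithm has *ratio $\alpha$ with relaxed slack $\ell\geq k$* if it runs in polynomial time and returns an $\ell$-target set of weight at most $\alpha\,\mathrm{OPT}(k)$.

When all slacks equal $k$, a target set is a set whose deletion leaves a $k$-degenerate graph (see [22]). The cases $k=0$ and $k=1$ are vertex cover and feedback vertex set, which have 2-approximations [3, 4]. Fujito [14] unified these two results using matroids. For $k\ge2$, Mathieson [17] proved W[P]-completeness.

Two papers are closest to ours, and both concern uniform slack. Demaine et al. [10] gave a local ratio algorithm with ratio 4 and relaxed slack $4k$, together with a trade-off between the two factors. Chandrasekaran et al. [8] studied deletion to bounded density, using an orientation LP that is essentially the tree formulation. Their rounding theorem yields ratio $1/\epsilon$ with relaxed slack $2k/(1-2\epsilon)$, for $0<\epsilon<1/2$. It therefore reaches slack $2k$ only with a ratio that grows with $k$. We know of no better guarantee, and of none for arbitrary thresholds.

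### 1.1 | Our contributions and the organization of the rest of the paper

We show that there is no trade-off: the problem changes abruptly between slack $2k-1$ and slack $2k-2$.

In Section 2, we obtain ratio 2 with relaxed slack $\max\{2k_i-1,0\}$, for arbitrary thresholds and weights (Theorem 1). Slacks 0 and 1 are not relaxed at all, so this result includes the 2-approximations for vertex cover and feedback vertex set.

In Section 3, we study the tree formulation on simple graphs. We project it onto the node variables and show that no valid inequality in the orientation variables alone strengthens the projection (Theorem 2). We then answer the question above: doubling the slacks suffices to come within a factor of 2 of the LP bound (Theorem 3).

In Section 4, we prove that, for every fixed uniform slack $k\ge2$, relaxed slack $2k-2$ permits no constant ratio unless P = NP (Theorem 4). We also show that improving the ratio 2, for any fixed uniform slacks, would improve it for vertex cover. The same theorem settles proportional thresholds. For fixed $0<\theta'\le\theta<1$, lowering $\lceil\theta\deg(i)\rceil$ to $\lceil\theta'\deg(i)\rceil$ permits a constant ratio if and only if $\theta'\le2\theta-1$, assuming P ≠ NP. Section 5 concludes.

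## 2 | A 2-APPROXIMATION ALGORITHM WITH RELAXED THRESHOLDS

In this section, $G$ may have parallel edges, with multiplicities given in binary. This covers unequal influence, provided that it is symmetric. For $S\subseteq V$, let $E(S)$ be the edges inside $S$, and let $d_S(i)$ be the number of edges joining $i$ to $S$. For a vector $a$, we write $a(S)=\sum_{i\in S}a_i$.

### 2.1 | Cohesive sets and the algorithm

A nonempty set $C$ is *$\ell$-cohesive* if $d_C(i)>\ell_i$ for all $i\in C$. The first active node of such a set must be selected. Conversely, the nodes that never become active form an $\ell$-cohesive set, if there are any. Hence, the $\ell$-target sets are exactly the sets that meet every $\ell$-cohesive set.

Repeatedly deleting from $S$ a node with $d_S(i)\le\ell_i$ leaves the union of all $\ell$-cohesive subsets of $S$, which we denote by $\mathrm{core}(S)$. A *cover of $S$* is a set $X\subseteq S$ that meets every $\ell$-cohesive subset of $S$. A cover $X$ is inclusion-minimal if and only if each $v\in X$ has a *witness*, that is, an $\ell$-cohesive set $C_v\subseteq S$ with $C_v\cap X=\{v\}$.

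Algorithm 1 follows the standard local ratio scheme with reverse deletion (see [3, 5, 10]). It needs, for each $\ell$-cohesive set $S$, a nonzero integer vector $a^S\ge0$ supported on $S$.

**Algorithm 1.** RelaxedTargetSet

```
Input: graph G, weights b, relaxed slack ℓ
 1: S ← core(V), b' ← b, m ← 0.
 2: while S ≠ ∅ do
 3:     m ← m + 1, S_m ← S, a ← a^S.
 4:     Let v_m minimize b'_i / a_i over a_i > 0, and let ε_m be the minimum.
 5:     b' ← b' − ε_m a, S ← core(S \ {v_m}).
 6: end while
 7: X ← ∅.
 8: for t = m, m − 1, ..., 1 do
 9:     if core(S_t \ X) ≠ ∅ then X ← X ∪ {v_t}.
10: end for
11: return X.
```

**Proposition 1.** *Suppose that every $\ell$-cohesive set $S$ has a number $\beta_S$ such that $a^S(X)\le2\beta_S$ for all minimal covers $X$ of $S$. Then Algorithm 1 returns an $\ell$-target set of weight at most $2\,b\cdot x$, for every $x\ge0$ that satisfies all the inequalities $a^S\cdot x\ge\beta_S$.*

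*Proof.* Let $X_t$ be the set $X$ after step $t$ of the for loop, and put $S_{m+1}=X_{m+1}=\emptyset$. We show by downward induction that $X_t$ is a minimal cover of $S_t$. Every cohesive subset of $S_t$ that avoids $v_t$ lies in $S_{t+1}$ and so meets $X_{t+1}$. Thus, $X_t$ is a cover. The witnesses for $X_{t+1}$ avoid $v_t$ and remain witnesses. If $v_t$ is added, then $\mathrm{core}(S_t\setminus X_{t+1})$ is its witness.

The output $X$ covers $S_1=\mathrm{core}(V)$, so it is an $\ell$-target set. Moreover, $X\cap S_t=X_t$. We have $\sum_t\varepsilon_ta^{S_t}\le b$, with equality at every node of $X$. Therefore,

$$b(X)=\sum_t\varepsilon_t\,a^{S_t}(X_t)\le2\sum_t\varepsilon_t\,\beta_{S_t}\le2\sum_t\varepsilon_t\,a^{S_t}\cdot x\le2\,b\cdot x.\qquad■$$

### 2.2 | Cut inequalities

Let $\ell_i=\max\{2k_i-1,0\}$, and fix an $\ell$-cohesive set $S$. Define the *excess* of $i\in S$ as

$$e_i=d_S(i)-2k_i\ge0.$$

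We will repeatedly use the following fact.

(∗) If $C\subseteq S$ is $\ell$-cohesive and $u\in C$, then at most $e_u$ edges join $u$ to $S\setminus C$.

For $T\subseteq S$, let $\delta(T)$ be the number of edges between $T$ and $S\setminus T$. For $v\in S$, define

$$\lambda_v=\min\{\delta(T)+e(T):\ v\in T\subseteq S\}.$$

To compute $\lambda_v$, join each $u\in S$ to a new sink by an edge of capacity $e_u$, and find a minimum cut between $v$ and the sink. These coefficients are in the spirit of the matroid rank coefficients of Fujito [14]. The next two propositions show that they are within a factor of 2 of being tight, provided that the two bounds refer to different thresholds.

**Proposition 2.** *The incidence vector of every $k$-target set satisfies*

$$\sum_{v\in S}\lambda_vx_v\ge e(S).\tag{1}$$

*Proof.* Let $Y$ be a $k$-target set. For each $v\in Y\cap S$, take a set attaining $\lambda_v$, and let $T$ be the union of these sets. Then $\lambda(Y\cap S)\ge\delta(T)+e(T)$.

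The set $R=S\setminus T$ avoids $Y$, so it has no $k$-cohesive subset. Its nodes can thus be deleted one at a time, with node $i$ removing at most $k_i$ edges of $E(R)$. It follows that $|E(R)|\le k(R)$, and

$$\delta(T)=\sum_{i\in R}d_S(i)-2|E(R)|\ge e(R).$$

Hence, $\lambda(Y\cap S)\ge e(R)+e(T)=e(S)$. ■

**Proposition 3.** *Every minimal cover $X$ of $S$ satisfies $\lambda(X)\le2e(S)$.*

*Proof.* Fix a witness $C_v$ for each $v\in X$. We grow a *territory* $T_v\subseteq C_v$. Start with $T_v=\{v\}$. While some $u\in C_v\setminus T_v$ has more than $e_u$ edges to $T_v$, add $u$ to $T_v$.

We claim that $T_v\cap C_w=\emptyset$ for distinct $v,w\in X$. Otherwise, let $u$ be the first node of $C_w$ to enter $T_v$. It is not $v$, because $C_w\cap X=\{w\}$. So $u$ has more than $e_u$ edges to earlier nodes of $T_v$. All of these nodes lie outside $C_w$, contradicting (∗).

In particular, the territories are disjoint. Let $R$ be the set of nodes of $S$ in no territory. By the claim, $C_v\setminus T_v\subseteq R$. By (∗), at most $e(T_v)$ edges go from $T_v$ to $S\setminus C_v$. Therefore,

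$$\lambda_v\le\delta(T_v)+e(T_v)\le2e(T_v)+\sum_{u\in R\cap C_v}d_{T_v}(u).\tag{2}$$

Now fix $u\in R$, and suppose that $u\in C_w$ for some $w\in X$. Since $u$ was not added to $T_w$, we have $d_{T_w}(u)\le e_u$. All other territories lie outside $C_w$, so by (∗) they receive at most $e_u$ edges from $u$ in total. Thus, when (2) is summed over $v\in X$, node $u$ contributes at most $2e_u$ to the last term. We obtain

$$\lambda(X)\le2\sum_{v\in X}e(T_v)+2e(R)=2e(S).\qquad■$$

**Theorem 1.** *On every undirected graph, possibly with parallel edges, the WTSS problem admits ratio 2 with relaxed slack $\ell_i=\max\{2k_i-1,0\}$.*

*Proof.* We specify $a^S$ and $\beta_S$ for each $\ell$-cohesive set $S$.

**Case 1.** If $e(S)>0$, take $a^S=\lambda$ and $\beta_S=e(S)$. This vector is nonzero, because $\lambda_v\ge e_v$. Propositions 2 and 3 give the two required bounds.

**Case 2.** If $e(S)=0$, then by (∗) every $\ell$-cohesive subset of $S$ is a union of components of $G[S]$. Each component is itself $\ell$-cohesive, so a minimal cover has exactly one node in each. Let $a^S$ be the incidence vector of one component, and let $\beta_S=1$. Since $\ell\ge k$, this component is also $k$-cohesive, and every $k$-target set meets it.

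Apply Proposition 1 to the incidence vector of an optimal $k$-target set. There are at most $|V|$ iterations and $|V|^2$ minimum cut computations. Each iteration multiplies the common denominator of $b'$ by a single coefficient of $a^S$, so all numbers have polynomial size. ■

To illustrate (1), let $G$ consist of $p\ge2$ triangles sharing a center $c$, with all slacks equal to 1. For $S=V$, we have $e(S)=\lambda_c=2p-2$, and $\lambda_u=2$ for all other nodes. After division by 2, inequality (1) reads $(p-1)x_c+\sum_{u\ne c}x_u\ge p-1$. The corresponding inequality of the tree formulation, (6) below, has the larger coefficient $2p-1$ on $x_c$.

## 3 | THE TREE FORMULATION ON ARBITRARY GRAPHS

From now on, $G$ is simple, and $n(i)$ is the set of neighbors of $i$. The formulation in [20] subdivides each edge by a dummy node. Let $y_{ji}$ denote the influence that reaches $i$ from the dummy node on edge $\{i,j\}$. After the complementary arc variables are eliminated, its LP relaxation is as follows:

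$$(\mathrm{LP_{tree}})\qquad\text{Minimize}\quad b\cdot x\quad\text{over }x\in[0,1]^V\text{ and }y$$

$$\text{Subject to}\qquad 0\le y_{ji}\le1-x_i\qquad\forall i\in V,\ j\in n(i),\tag{3}$$

$$y_{ij}+y_{ji}\le1\qquad\forall\{i,j\}\in E,\tag{4}$$

$$\sum_{j\in n(i)}y_{ji}\ge g_i(1-x_i)\qquad\forall i\in V.\tag{5}$$

Two formulations for arbitrary graphs appear in [20, Section 5].

- **BIP** adds orientation variables $h\ge y$ with $h_{ij}+h_{ji}=1$. It imposes $\sum_{(i,j)\in C}h_{ij}\le|C|-1$ for every dicycle $C$.
- **COV** is adapted from Fischetti et al. [13]. It has a variable $\xi_i^I\ge0$ for each $I\subseteq n(i)$ of size $0$ or $g_i$, with $\sum_I\xi_i^I=1$ and $x_i=\xi_i^\emptyset$. It imposes the dicycle inequalities, including those of length two, on $z_{ji}=\sum_{I\ni j}\xi_i^I$.

A comparison of these two formulations is proposed in [20] as future work.

### 3.1 | Projecting the formulations onto the node variables

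Let $\mathcal A$ be the convex hull of the incidence vectors of the acyclic orientations of $G$. For $F\subseteq E$, let $d_F(i)$ be the number of edges of $F$ at $i$. Consider the inequalities

$$\sum_{i\in S}(d_F(i)-k_i)\,x_i\ge|F|-k(S)\qquad\forall S\subseteq V,\ F\subseteq E(S).\tag{6}$$

On a tree, with $S$ connected and $F=E(S)$, these are the inequalities (43) of [20]. For uniform slack 1, the equivalence of (i) and (ii) below is remarked in [7]. The main point here is (iii).

**Theorem 2.** *For $x\in[0,1]^V$, the following are equivalent:*

*(i) $x$ extends to a solution $(x,y)$ of $\mathrm{LP_{tree}}$;*

*(ii) $x$ satisfies (6);*

*(iii) $x$ extends to a solution $(x,y)$ of $\mathrm{LP_{tree}}$ with $y\le h$ for some $h\in\mathcal A$.*

*Consequently, $\mathrm{LP_{tree}}$ and the LP relaxations of BIP and COV have the same projection onto $x$. This remains true if we add to BIP all valid inequalities in $h$ alone, and to COV all inequalities in $z$ that hold for every acyclic arc set.*

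*Proof.* Write $\bar x_i=1-x_i$. Since $\sum_{i\in S}d_F(i)=2|F|$, inequality (6) is equivalent to

$$\sum_{i\in S}(d_F(i)-k_i)\,\bar x_i\le|F|.\tag{7}$$

Assume (i). By (3) and (5), node $i$ receives at least $(d_F(i)-k_i)\bar x_i$ over the edges of $F$. Summing over $S$ and using (4) gives (7), and so (ii) holds. Clearly, (iii) implies (i).

Now assume (ii). For $h\in\mathcal A$, put $u_i(h)=\sum_{j\in n(i)}\min\{h_{ji},\bar x_i\}$, and let $r_i=g_i\bar x_i$. It suffices to find $h\in\mathcal A$ with $u(h)\ge r$, since we may then take $y_{ji}=\min\{h_{ji},\bar x_i\}$.

Suppose that there is no such $h$. Each $u_i$ is concave, so the vectors dominated by some $u(h)$ form a closed convex set. Separating $r$ from this set gives $w\ge0$ with $w\cdot u(h)<w\cdot r$ for all $h\in\mathcal A$. Number the nodes $1,\dots,n$ so that $w_1\ge\dots\ge w_n$.

Build a random list by inserting the nodes in the order $n,n-1,\dots,1$. Node $i$ goes to the end of the list with probability $\bar x_i$, and to the front otherwise. Orient each edge from its earlier end to its later end, and let $h\in\mathcal A$ be the expected orientation. For an edge with ends $i<j$, we have $h_{ji}=\bar x_i$ and $h_{ij}=x_i$. This edge contributes $\bar x_i$ to $u_i(h)$, and $\min\{1,\bar x_i+\bar x_j\}$ to $u_i(h)+u_j(h)$.

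Let $S=\{1,\dots,p\}$, and let $F$ consist of the edges of $E(S)$ with $\bar x_i+\bar x_j>1$. By (7),

$$\sum_{i\in S}u_i(h)=|F|+\sum_{i\in S}(\deg(i)-d_F(i))\,\bar x_i\ge\sum_{i\in S}r_i.$$

Multiply by $w_p-w_{p+1}\ge0$, where $w_{n+1}=0$, and sum over $p$. This gives $w\cdot u(h)\ge w\cdot r$, a contradiction. Thus, (iii) holds.

Every acyclic orientation is feasible for BIP when all nodes are selected. So every valid inequality in $h$ alone holds on $\mathcal A$, and the claim for BIP follows.

A solution to the relaxation of COV satisfies (3)–(5) with $y=z$. Conversely, take $(x,y,h)$ as in (iii), and decrease $y$ until (5) holds with equality. If $\bar x_i>0$, the vector $(y_{ji}/\bar x_i)_{j\in n(i)}$ has entries in $[0,1]$ that sum to $g_i$. It is therefore a convex combination of incidence vectors of $g_i$-element sets. Multiplying the coefficients by $\bar x_i$ and setting $\xi_i^\emptyset=x_i$ gives $\xi$ with $z=y\le h$. Subsets of acyclic arc sets are acyclic, so $z$ is a convex combination of acyclic arc sets. ■

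The dicycle inequalities are still needed to exclude invalid integer solutions. Theorem 2 shows only that they do not raise the LP bound.

### 3.2 | The guarantee of the LP bound

Let $z^{LP}$ be the common optimal value of the three relaxations. The counting step in the next proof is related to the bounds on dynamic monopolies in [15].

**Theorem 3.** *On every simple graph, a $2k$-target set of weight at most $2z^{LP}$ can be found with $O(|V||E|)$ arithmetic operations.*

*Proof.* Run Algorithm 1 with $\ell=2k$. For an $\ell$-cohesive set $S$, again put $e_i=d_S(i)-2k_i$, which is now positive. Use inequality (6) with $F=E(S)$, that is,

$$a^S_i=d_S(i)-k_i=k_i+e_i,\qquad\beta_S=|E(S)|-k(S)=e(S)/2.$$

Let $X$ be a minimal cover of $S$, with witnesses $C_v$. Count the pairs $(v,u)$ with $v\in X$ and $u\in C_v\cap n(v)$. Each $v$ is in at least $2k_v+1$ pairs.

If $(v,u)$ is a pair, then $u\notin X$, and $u$ has at most $e_u-1$ neighbors in $S\setminus C_v$. This set contains $X\setminus\{v\}$, so $u$ has at most $e_u$ neighbors in $X$ and is in at most $e_u$ pairs. Hence, $\sum_{v\in X}(2k_v+1)\le e(S\setminus X)$, and

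$$a^S(X)=k(X)+e(X)\le e(S)=2\beta_S.$$

By Theorem 2, an optimal LP solution satisfies the chosen inequalities, so Proposition 1 applies. Each pass through either loop takes $O(|E|)$ operations. ■

Neither factor can be improved relative to $z^{LP}$. Take unit weights and uniform slack $k\ge1$. On $K_{2k+1}$, the point $x=0$, $y=1/2$ is feasible, so $z^{LP}=0$, whereas $\mathrm{OPT}(2k-1)=1$. On $K_n$ with $n$ large, the point $x=y=1/2$ is feasible, whereas $\mathrm{OPT}(2k)=n-2k-1$.

## 4 | THE LIMITS OF RELAXATION

We now show that the constants in Theorem 1 are not peculiar to our method. All instances in this section are simple graphs with unit weights.

**Proposition 4.** *Fix integers $0\le k\le\ell$. If uniform slack $k$ admits ratio $\alpha$ with relaxed slack $\ell$, then vertex cover has an $(\alpha+\epsilon)$-approximation for every $\epsilon>0$.*

*Proof.* Let $H$ have no isolated nodes, and let $\tau$ be its vertex cover number. Replace each node by $m>\ell$ copies, and each edge by a complete bipartite graph. Then $\mathrm{OPT}(k)\le m\tau$. Given an $\ell$-target set $X$, the nodes of $H$ with at least $m-\ell$ copies in $X$ form a vertex cover, since otherwise $X$ misses a $K_{\ell+1,\ell+1}$. If $|X|\le\alpha m\tau$, this cover has size at most $\alpha\tau m/(m-\ell)$. Take $m$ large. ■

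Thus, ratio 2 is optimal under the Unique Games Conjecture [16]. A recent preprint [18] announces the same bound for vertex cover assuming only P ≠ NP.

**Theorem 4.** *Consider either of the following relaxations:*

*(a) a uniform slack $k$ is relaxed to $2k-2$, where $k\ge2$ is fixed;*

*(b) thresholds $\lceil\theta\deg(i)\rceil$ are lowered to $\lceil\theta'\deg(i)\rceil$, where $0<\theta'\le\theta<1$ are fixed and $\theta'>2\theta-1$.*

*No constant ratio is possible unless P = NP. For every $\epsilon>0$, ratio $2^{\log^{1-\epsilon}|V|}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

The reduction passes from label cover to a monotone circuit (compare [11]), and then to a graph by feeding the output back to the inputs (compare [9, 17]). It also uses layers that amplify a signal. A barrier at factor 2 of this kind is known for computing the degeneracy, both in parallel [1] and in distributed models [6].

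### 4.1 | A circuit with a robust gap

We use the following consequence of the PCP theorem [2] and parallel repetition [21], in the regular form of [12]. There is a constant $c>0$ such that, for every integer $t\ge1$, a 3SAT formula of size $N$ can be transformed in time $N^{O(t)}$ into the following data:

- a biregular bipartite graph with sides $U$ and $W$;
- label sets $A$ for $U$ and $B$ for $W$, both of size $2^{O(t)}$;
- a surjection $\pi_{uw}:A\to B$ for each edge $uw$.

A labeling satisfies $uw$ if $\pi_{uw}$ maps the label of $u$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $2^{-ct}$ of them.

With a variable $p_{u,a}$ for each $u\in U$ and $a\in A$, form the circuit

$$\Phi=\bigwedge_{w\in W}\ \bigvee_{\sigma\in B}\ \bigwedge_{u\in n(w)}\ \bigvee_{a:\,\pi_{uw}(a)=\sigma}p_{u,a}.$$

Expand each OR into a tree of two-input OR gates, identifying a one-input OR with its input. For $0<\eta\le1$, the *$\eta$-evaluation* of $\Phi$ declares an AND gate true when at least a fraction $\eta$ of its inputs are true. Put $s=|U|$ and $\rho=\eta^42^{ct}/5$.

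**Proposition 5.** *If the formula is satisfiable, some $s$ true variables satisfy $\Phi$. Otherwise, no set of at most $\rho s$ true variables makes $\Phi$ true under $\eta$-evaluation.*

*Proof.* The first claim follows from a labeling that satisfies all edges. For the second, suppose that such a set exists, and let $L_u=\{a:p_{u,a}\text{ is true}\}$. By regularity on $W$, there are labels $\sigma_w$ such that at least a fraction $\eta^2$ of the edges have $\sigma_w\in\pi_{uw}(L_u)$.

At most $\eta^2s/2$ nodes have $|L_u|>2\rho/\eta^2$. By regularity on $U$, they meet at most a fraction $\eta^2/2$ of the edges. Label each $u$ uniformly at random from $L_u$, or arbitrarily if $L_u$ is empty. The expected fraction of satisfied edges is at least $\eta^4/(4\rho)>2^{-ct}$, a contradiction. ■

Take $M=\lfloor\rho s/\eta\rfloor+1$ copies of $\Phi$ that share their variables. Turn each variable into an AND gate whose inputs are the outputs of the $M$ copies. We call the result the *closed circuit*.

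### 4.2 | From the circuit to a graph

Fix an integer $K\ge2$. We build a graph $H$ with one gadget for each gate of the closed circuit, including the variables. A gadget has three parts.

1. There are $(K-1)^2$ *entry nodes*.
2. There are *layers* $L_1,\dots,L_m$ with $|L_j|=K-2+j$. Each entry node is joined to one node of $L_1$, so that each node of $L_1$ receives $K-1$ edges. For $j<m$, each node of $L_j$ is joined to $K$ distinct nodes of $L_{j+1}$, assigned in cyclic order. Since $K|L_j|\ge(K-1)|L_{j+1}|$, each node of $L_{j+1}$ receives at least $K-1$ edges.
3. We choose $m$ so that $|L_m|$ is a multiple of $2K-1$, and split $L_m$ into groups of that size. Each group is completely joined to $K$ new nodes, called *ports*.

Each entry node of an OR gate is joined to $K-1$ ports of each of its two inputs. Each entry node of an AND gate is joined to $2K-1$ ports of each of its inputs. No port is used twice. This is possible with $m$ linear in one plus the fan-out of the gate, so $H$ is a simple graph of size $N^{O(t)}$.

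**Proposition 6.** *If the formula is satisfiable, $H$ has a target set of size $(K-1)^2s$ for uniform slack $K$. Otherwise, every set $X$ of at most $\rho s$ nodes is disjoint from some nonempty set $C\subseteq V(H)$ such that, for all $i\in C$,*

$$d_C(i)\ge2K-1,\qquad\text{and, if }2K\eta>1,\quad d_C(i)>(1-\eta)\deg_H(i).\tag{8}$$

*Proof.* Suppose that the formula is satisfiable. Once the entry nodes of a gadget are active, its layers become active in order, since each layer node has exactly $K$ neighbors further along. The ports then follow, since each has at most one neighbor outside the gadget.

If the gadgets of all inputs of an AND gate are active, its entry nodes have at most one inactive neighbor. If the gadget of one input of an OR gate is active, its entry nodes have at most $K$ inactive neighbors. In both cases, they become active. Select the entry nodes of the $s$ variables in Proposition 5. This activates the outputs of all copies, then all variables, and then all remaining gates.

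Now suppose that the formula is unsatisfiable. Call a gate *touched* if its gadget meets $X$. Call a copy of $\Phi$ *clean* if none of its gates, apart from the shared variables, is touched. At most $\rho s<\eta M$ copies are not clean.

Set exactly the touched variables to true. Let $\mathcal F$ consist of the untouched variables, together with the gates of clean copies that are false under $\eta$-evaluation. By Proposition 5, $\mathcal F$ contains the output of every clean copy, so it is nonempty. Each OR gate in $\mathcal F$ has both inputs in $\mathcal F$. Each AND gate in $\mathcal F$ with $r$ inputs has $r'>(1-\eta)r$ of them in $\mathcal F$, and this includes the variables.

Let $C$ be the union of the gadgets of $\mathcal F$. It avoids $X$, and there are three kinds of nodes to check.

- Layer nodes and entry nodes of OR gates have degree at least $2K-1$, and all their neighbors are in $C$.
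- A port has degree at most $2K$, and at least $2K-1$ neighbors in $C$.
- An entry node of an AND gate has degree $(2K-1)r+1$, and $(2K-1)r'+1$ neighbors in $C$, where $r'\ge1$.

In each case, (8) holds. ■

*Proof of Theorem 4.* For (a), take $K=k$, $\eta=1$, $G=H$, and $D=0$. The set $C$ of Proposition 6 is $(2k-2)$-cohesive.

For (b), let $\gamma=(1-\theta')/(1-\theta)<2$ and $\eta=\theta'$. Choose $K\geq2$ with $2K\eta>1$ and $(2-\gamma)K\ge2$, and put $D=\lceil K/(1-\theta)\rceil$. Obtain $G$ from $H$ by adding $D$ new nodes and joining each node $i$ with $\deg_H(i)<D$ to $D-\deg_H(i)$ of them. Discard any new nodes that are unused.

Every old node has $\deg_G(i)=\max\{D,\deg_H(i)\}$, so its original slack $\lfloor(1-\theta)\deg_G(i)\rfloor$ is at least $K$. Hence, in the satisfiable case, the set of Proposition 6 together with the new nodes is a target set. In the unsatisfiable case, note that

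$$(1-\theta')D<\gamma K+1\le2K-1.$$

With (8), this gives $d_C(i)>(1-\theta')\deg_G(i)$ for all $i\in C$. Thus, $C$ is cohesive for the lowered thresholds.

In both parts, a satisfiable formula gives $\mathrm{OPT}(k)\le((K-1)^2+D)s$. An unsatisfiable formula forces every relaxed target set to have more than $\rho s$ nodes. Since $K$, $D$, and $\eta$ are constants, the gap is $\Omega(2^{ct})$, while $|V|=N^{O(t)}$. A large constant $t$ proves the first claim. For the second, we may assume $\epsilon<1$ and take $t=\lceil\log^{1/\epsilon}N\rceil$. Then $\log^{1-\epsilon}|V|=O(t^{1-\epsilon^2})=o(t)$, and the reduction takes quasi-polynomial time. ■

**Corollary 1.** *Assume that P ≠ NP.*

*(a) Let $\phi$ be a function on the nonnegative integers with $\phi(k)\ge k$. Relaxing every slack $k_i$ to $\phi(k_i)$ permits a constant ratio if and only if $\phi(k)\ge2k-1$ for all $k$.*

*(b) For fixed $0<\theta'\le\theta<1$, lowering thresholds $\lceil\theta\deg(i)\rceil$ to $\lceil\theta'\deg(i)\rceil$ permits a constant ratio if and only if $\theta'\le2\theta-1$.*

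*In both parts, whenever a constant ratio is possible, so is ratio 2.*

*Proof.* Increasing the slacks preserves target sets. Part (a) follows from Theorems 1 and 4, since $k\le\phi(k)\le2k-2$ forces $k\ge2$. For (b), if $\theta'\le2\theta-1$, then

$$2\lfloor(1-\theta)\deg(i)\rfloor\le\lfloor(1-\theta')\deg(i)\rfloor,$$

and Theorem 3 applies. Otherwise, Theorem 4 applies. ■

## 5 | CONCLUSIONS

On an arbitrary simple graph, the LP bound of the tree formulation lies between $\mathrm{OPT}(2k)/2$ and $\mathrm{OPT}(k)$, with or without the dicycle inequalities. For instance, if every node needs 90% of its neighbors, we can find a set that works at 80% and costs at most twice the LP bound. Cut inequalities save one more unit of each positive slack. Unless P = NP, no polynomial-time algorithm saves a second unit while keeping a constant ratio.

These guarantees are informative only at nodes that need at least half of their neighbors. For proportional thresholds, Corollary 1 shows that this limitation is inherent.

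Two directions remain. Our reduction needs general graphs, and less relaxation may suffice on planar ones. Also, the coefficients in (1) need only minimum cut computations, so it would be useful to test these inequalities in a branch-and-cut method.
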